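# Narrowest Formation for Full-Rate Laser Deorbiting with Two or More Bursts per Orbit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how tightly a chaser can follow a target that it deorbits by laser ablation when the laser and the electric thruster cannot run together. The model is Hill–Clohessy–Wiltshire motion about a circular orbit, with a constant retrograde ablation acceleration $f$ and a steerable thrust acceleration of at most $g$. A bounded formation limits the long-run laser duty cycle to $g/(f+g)$. For schedules that attain this limit with at most $N$ laser bursts per orbit on average, the smallest along-track excursion is found in closed form for every real $N\ge2$ and every ratio $f/g$. Equally spaced bursts with tangential thrust attain it, and no aperiodic timing, steering, or throttling does better. The proof rests on a virial inequality for the radial motion. For a published mission example, two bursts per orbit raise the duty cycle from 50% to 93.3%, with a minimum excursion of 13.0 m. The range $N<2$ is left open.

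## 1. Introduction

A space-borne laser can lower the orbit of debris without touching it. The ablation force is of the order of a millinewton (Tsuno et al., 2020), so the chaser must descend with the target for a long time and keep it within the working range of the laser.

Isobe et al. (2026a) formulated this problem under the constraint that the laser and the electric thruster are operated exclusively. They designed two maneuver strategies that restore the formation once per revolution, with the laser on for at most half of the time. They noted that the number of switches matters over a long mission, and that their strategy with fewer switches deforms the formation more. Isobe et al. (2026b) treated uncertain ablation by adaptive feedback. These studies construct controllers but do not establish how much deformation is unavoidable.

The closest results concern minimum switching control. Garulli et al. (2015) extended the classical fuel- and switch-optimal limit cycle of a double integrator to switching bounds for coupled double integrators. Leomanni et al. (2018) applied this cycle to orbit maintenance. They modeled the mean along-track drift as a double integrator and handled the induced eccentricity by a separate tuning rule. For the full in-plane equations of Clohessy and Wiltshire (1960), Inci and Boyacioglu (2026) bounded the number of switches in one-orbit minimum-fuel transfers, which have no position constraint.

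In approximation theory, equally spaced switches are extremal for chains of integrators, by comparison and zero-counting arguments (Hörmander, 1954; Pinkus, 1985). Those arguments do not apply directly to the along-track position. Its transfer function from tangential acceleration, $(z^2-3)/(z^2(z^2+1))$ in orbital units, has real zeros as well as a resonance.

This paper therefore asks: **at the highest possible deorbit rate, what is the narrowest formation that a given number of switches can keep?** The question is answered exactly in the coupled linear model, for any allowance of two or more bursts per orbit. The proof uses a storage function in the sense of Willems (1972). The new ingredients are a division of time at the local minima of the absolute relative semi-major axis and a sharp inequality on each resulting interval.

Section 2 gives the model and the maximum deorbit rate. Section 3 solves the motion under equally spaced maneuvers, and Section 4 proves their optimality. Section 5 evaluates a mission example, and Section 6 concludes. The detailed estimates are in two appendices.

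## 2. Preliminaries

### 2.1 Relative motion

Let $n$ be the mean motion, $f>0$ the ablation acceleration of the target, and $g>0$ the maximum thrust acceleration of the chaser. Define

$$p=\frac{f}{f+g},\qquad q=\frac{g}{f+g},\qquad L=\frac{fg}{(f+g)n^2}.$$

Time is measured in units of $1/n$ and length in units of $L$. One revolution then lasts $2\pi$, and $f$ and $g$ become $1/q$ and $1/p$.

Let $x$ and $y$ be the radial and along-track deviations of the relative position from a desired formation. The desired formation may be any free motion, such as a fixed along-track offset or a safety ellipse. The Hill–Clohessy–Wiltshire equations are

$$\ddot x-2\dot y-3x=u_R,\qquad \ddot y+2\dot x=u_T, \tag{1}$$

where $\boldsymbol u=(u_R,u_T)$ is the acceleration of the target minus that of the chaser. This study uses the variables

$$X=x/2,\qquad s=\dot y+2x,\qquad m_\pm=y-\dot X\pm\sqrt3X .$$

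The quantity $2s$ is the deviation in relative semi-major axis. Equation (1) gives

$$\dot s=u_T,\qquad \ddot X+X=s+\frac{u_R}{2},\qquad \dot y=s-4X,\qquad \dot m_\pm=\pm\sqrt3\,(y-m_\pm)-\frac{u_R}{2}. \tag{2}$$

### 2.2 Assumptions

A *schedule* on $t\ge0$ consists of intervals called *bursts*, finitely many in any finite time, and a measurable control such that

$$\boldsymbol u=(0,-1/q)\ \text{ during bursts},\qquad \|\boldsymbol u\|\le 1/p\ \text{ otherwise}.$$

This is the exclusive operation of Isobe et al. (2026a), with arbitrary steering and throttling also allowed. The initial state is free.

Let $B(t)$ be the number of bursts begun by time $t$, and $t_{\rm ab}(t)$ the accumulated laser time. The *burst rate* is $\liminf_{t\to\infty}2\pi B(t)/t$. The *width* of a motion is $\limsup_{t\to\infty}y-\liminf_{t\to\infty}y$, taken as infinite if $y$ is unbounded.

### 2.3 Maximum deorbit rate

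Define the thrust deficit by $d=0$ during bursts and $d=1/p-u_T\ge0$ otherwise.

**Lemma 1.** *If $y$ is bounded, then the whole state is bounded and*

$$t_{\rm ab}(t)=qt-pq\int_0^t d\,dt'+O(1). \tag{3}$$

*Proof.* Solutions of Eq. (1) with bounded input grow at most polynomially. The last equation in (2) then shows that $m_+$ and $m_-$ are bounded, and hence so are $X$ and $\dot X$. Since $y$ and $\ddot y=u_T-4\dot X$ are bounded, so are $\dot y$ and $s$. Integrating $\dot s=u_T$ gives Eq. (3). ∎

The long-run duty cycle is thus at most $q$. A schedule is called *full-rate* if $t_{\rm ab}(t)/t\to q$. Such a schedule lowers the semi-major axis as fast as a bounded formation permits.

## 3. Relative motion under alternating maneuvers

### 3.1 Formulation

Let $u_R=0$, and consider a time interval shifted to $[-\alpha,\alpha]$, with $0<\alpha<\pi/2$. Write $[\,\cdot\,]$ for the increment across it, and define

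$$I=\int_{-\alpha}^{\alpha}s\,dt,\qquad J=\int_{-\alpha}^{\alpha}s\,\frac{\cos t}{\cos\alpha}\,dt,\qquad K=\int_{-\alpha}^{\alpha}s\,\frac{\sin t}{\sin\alpha}\,dt,$$

$$\Sigma=X(\alpha)+X(-\alpha),\qquad \Delta=[X],\qquad U=[\dot X].$$

Integrating $\ddot X+X=s$ against $\cos t$, $\sin t$, and $1$ yields

$$J=U+\Sigma\tan\alpha,\qquad K=\dot X(\alpha)+\dot X(-\alpha)-\Delta\cot\alpha,\qquad [y]=4U-3I. \tag{4}$$

### 3.2 Analytical solution

Suppose that full tangential thrust followed by ablation takes $s$ from zero back to zero. Then $s$ is the triangle

$$\tau_\alpha(t)=\min\{(\alpha+t)/p,\ (\alpha-t)/q\},$$

whose height is $2\alpha$ and whose area is $2\alpha^2$. With $r=p-q$, its values of $J$ and $K$ are

$$J_0(\alpha)=\frac{2\sin p\alpha\,\sin q\alpha}{pq\cos\alpha},\qquad K_0(\alpha)=\frac{4}{1-r^2}\left(\frac{\sin r\alpha}{\sin\alpha}-r\right). \tag{5}$$

Define

$$w(\alpha)=4J_0(\alpha)-6\alpha^2. \tag{6}$$

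For $0<\beta<\pi/2$, solve $\ddot X+X=\tau_\beta$ with $X(\pm\beta)=0$. The Green's function is negative because $2\beta<\pi$. Hence $X\le0$ and $\dot y\ge0$, and Eq. (4) shows that $y$ rises by exactly $w(\beta)$.

Extend $s$ and $X$ as odd functions about each endpoint, and $y$ as an even function. The result is a periodic motion of width $w(\beta)$, in which bursts of length $4q\beta$ alternate with tangential burns of length $4p\beta$. This *uniform schedule* is full-rate and has burst rate $\pi/(2\beta)$.

## 4. Optimal formation keeping strategy

### 4.1 Minimum width

**Theorem.** *Under the assumptions of Section 2, let $N\ge2$ be real and $\beta=\pi/(2N)$. The minimum width over all initial states and all full-rate schedules of burst rate at most $N$ is, in dimensional form,*

$$\boxed{\,L\,w(\beta)=\frac{f+g}{n^2}\left(\frac{8\sin p\beta\,\sin q\beta}{\cos\beta}-6pq\,\beta^2\right).} \tag{7}$$

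*The uniform schedule attains it. Up to a time shift, no other periodic schedule of this class attains it with a periodic motion.*

Attainment was shown in Section 3.2. Sections 4.2 and 4.3 treat tangential thrust, and Section 4.4 reduces the general case to that one.

### 4.2 Confined motion

Fix $0<\beta\le\pi/4$ and put $W=w(\beta)$. Appendix A shows that $w$ is increasing, that $W<2.93$, and that $J_0(\alpha)\ge2\alpha\tan\alpha$.

A bounded solution on the whole time axis is called *confined* if

$$u_R=0,\qquad -1/q\le u_T\le1/p,\qquad 0\le y\le W.$$

For such a solution, Eq. (2) gives $m_\pm(t)=\sqrt3\int_0^\infty e^{-\sqrt3\xi}\,y(t\mp\xi)\,d\xi$. Consequently,

$$0\le m_\pm\le W,\qquad |X|\le \frac{W}{2\sqrt3},\qquad |\dot X|\le W. \tag{8}$$

The reflection

$$(X,s,y)(t)\mapsto(-X,-s,y)(-t) \tag{9}$$

preserves confinement and the values taken by $u_T$. Intervals with $s\le0$ can therefore be treated as intervals with $s\ge0$.

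Consider an interval on which $s\ge\tau_\alpha$, and set

$$\delta=I-2\alpha^2\ge0,\qquad U_0(\alpha)=\frac W4+\frac32\alpha^2,\qquad U_+=\frac{W+3I}{4}=U_0+\frac34\delta,$$

$$S(\alpha)=(J_0-U_0)\cot\alpha=\tfrac14\,(w(\alpha)-W)\cot\alpha .$$

Here $[y]\le W$, and $J\ge J_0+\delta$ because $\cos t\ge\cos\alpha$. Equation (4) therefore gives

$$U\le U_+,\qquad \Sigma\ge S+(\delta/4+U_+-U)\cot\alpha\ge S. \tag{10}$$

Moreover, $m_+(-\alpha)-m_-(\alpha)=\sqrt3\,\Sigma+3(I-U)$. Thus Eq. (8) gives

$$\sqrt3\,\Sigma\le W+3(U-I),\qquad |\Sigma|+|\Delta|\le W/\sqrt3<1.70. \tag{11}$$

**Lemma 2.** *A confined motion satisfies $|s|<5\pi/6$.*

*Proof.* The bound $S\ge2\alpha-(2.93/4+\frac32\alpha^2)\cot\alpha$ gives

$$S(\pi/3)>0.72,\qquad S(5\pi/12)>1.73. \tag{12}$$

Suppose $s(t_0)\ge5\pi/6$. The bounds on $\dot s$ then place $s$ above the translate of $\tau_{5\pi/12}$ whose apex is at $t_0$. Equations (10) and (12) give $\Sigma>1.73$, contradicting Eq. (11). Reflection handles negative $s$. ∎

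### 4.3 Number of switches

Suppose that, on some interval, $u_T$ alternates between $-1/q$ and $1/p$ with finitely many switches. Cut this interval at every interior local minimum of $|s|$. Each cut is either a zero of $s$ or a switch with $s\ne0$. A cut of the second kind is called a *valley*.

The interval between two consecutive cuts is called a *cell*. Its interior contains exactly one switch, at which $|s|$ is maximal. A cell is *complete* if $s$ vanishes at both ends, and *incomplete* otherwise.

After reflection if necessary, $s\ge\tau_\alpha$ on a cell of length $2\alpha$, with equality for a complete cell. In particular, $\alpha<5\pi/12$ by Lemma 2.

The storage function is a shifted radial virial. Define

$$V=2X\dot X-K_*X,\qquad K_*=K_0(\beta),\qquad \Lambda=U_0(\beta)S'(\beta).$$

The reflection (9) preserves the increment of $V$ across a cell. Appendix A shows that $\Lambda\ge W$ and $|K_*|\le\frac25W$, so $|V|\le0.7W^2$ by Eq. (8).

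**Lemma 3.** *On a cell of length $2\alpha$ of a confined motion,*

$$[V]\ge\Lambda(\alpha-\beta)\quad\text{if the cell is complete},$$

$$[V]>\Lambda(\alpha-\tfrac32\beta)\quad\text{if the cell is incomplete}.$$

*Equality in the first bound requires $\alpha=\beta$.*

The proof is given in Appendix B. The lemma says that a long cell must increase the bounded quantity $V$, so it has to be compensated by short cells elsewhere.

**Lemma 4.** *If $u_T$ in a confined motion alternates between $-1/q$ and $1/p$ with $M$ switches on an interval of length $H$, then $H\le2\beta M+14$.*

*Proof.* Suppose there are $C$ cells, of which $C'$ are incomplete. Every incomplete cell has a valley at one end at least, and each valley borders at most two cells. Hence $M\ge C+C'/2$. Summing Lemma 3 gives

$$\sum[V]\ge\Lambda\Big(\sum\alpha-\beta M\Big). \tag{13}$$

The left side telescopes and is at most $1.4W^2$. The cells therefore occupy a time of at most $2\beta M+2.8W$.

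At most two end pieces remain. On each, $|s|$ has at most one rising part and one falling part, so its length is at most $(p+q)\max|s|<5\pi/6$. Finally, $2.8W+5\pi/3<14$. ∎

### 4.4 Proof of the theorem

Suppose that a full-rate schedule has a motion of width less than $w(\pi/(2N))$. Choose $\beta<\pi/(2N)$ such that the width is at most $W=w(\beta)$. Shift $y$ so that its limit values lie in $[0,W]$.

Fix $H>14$, and let $M_k$ count the burst endpoints in $[kH,(k+1)H)$. Call $k$ *deficient* if $2\beta M_k<H-14$. The first step is to show that, for some integer $R$, every deficient $k\ge R$ satisfies

$$\int_{(k-R)H}^{(k+R)H}d\,dt\ge\frac1R. \tag{14}$$

Otherwise, choose a violating index $k_R\ge R$ for each $R$, and move the time origin to $k_RH$. By Lemma 1 the translated states are uniformly bounded and Lipschitz. A subsequence therefore converges locally uniformly on the whole axis, with weakly convergent controls.

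Along this subsequence, $d\to0$ locally in $L^1$. Furthermore, $u_R^2\le2d/p$, and $u_T+d$ equals $-1/q$ during bursts and $1/p$ otherwise. The limit is thus confined. Along a further subsequence the burst endpoints in $[0,H]$ converge. The limiting control then alternates on $[0,H]$ with fewer than $(H-14)/(2\beta)$ switches. This contradicts Lemma 4 and proves Eq. (14).

For a full-rate schedule, Eq. (3) gives $\int_0^t d\,dt'=o(t)$. By Eq. (14), the deficient indices have density zero. It follows that

$$\liminf_{t\to\infty}\frac{2B(t)}{t}\ge\frac{H-14}{2\beta H}.$$

Letting $H\to\infty$ shows that the burst rate is at least $\pi/(2\beta)>N$. This proves the lower bound.

For uniqueness, take $\beta=\pi/(2N)$ and a periodic minimizer of period $H$. Equation (3) forces $d=0$ almost everywhere. Its periodic extension is therefore confined, after a shift of $y$, and has $M\le H/(2\beta)$ switches per period.

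Over one period, the left side of Eq. (13) is zero and the right side is nonnegative. By Lemma 3, every cell is complete with $\alpha=\beta$, and no switch occurs at a cut. The triangles of $s$ thus alternate in sign, which gives the uniform schedule. ∎

### 4.5 Maneuver strategy

**Repetition every revolution.** A full-rate motion of period $2\pi$ has $d=0$ and satisfies $\dddot X+\dot X=u_T$. Hence $\int_0^{2\pi}u_Te^{it}dt=0$. For a single burst this integral has modulus $2\sin(\pi p)/(pq)\ne0$, so one burst is impossible. The theorem consequently covers every feasible burst count for full-rate strategies that repeat each revolution.

**Correction by timing alone.** Take $N=2$, and start a revolution in the middle of a burst. To first order, shifting the switch at $t_j$ changes the final value of $(s,\ y-4\dot X,\ \dot X,\ \ddot X)$ by a nonzero multiple of

$$(1,\ -3(2\pi-t_j),\ -\sin t_j,\ \cos t_j).$$

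These four vectors are independent. Otherwise some nontrivial function $c_0+c_1t+c_2\cos t+c_3\sin t$ would have four zeros in $(0,2\pi)$, and its derivative would have three, which is impossible. By the implicit function theorem, any sufficiently small in-plane state error can be removed in one revolution by adjusting the four switching times, without steering.

**The restriction on $N$.** Equation (7) cannot give the minimum for all $N>1$. It diverges as $N\downarrow1$, whereas equally spaced bursts of period $3\pi$ are nonresonant and admit a motion of finite width. The threshold at which uniform spacing stops being optimal is not determined here.

## 5. Numerical example

### 5.1 Conditions

The example uses the nominal data of Isobe et al. (2026a). Both satellites have a mass of 150 kg, the ablation force is 0.72 mN, the electric thrust is 10 mN, and the semi-major axis is 7578.14 km. These values give $q=0.933$, $L=4.889$ m, and an orbital period of 6565 s. The results below are evaluations of closed-form expressions, without perturbations.

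### 5.2 Results

Table 1 lists the optimal schedules. It also shows two double-integrator estimates of the width. The free-flight estimate $2\beta^2L$ ignores orbital coupling. The mean-drift estimate $6\beta^2L$ applies the limit cycle used by Leomanni et al. (2018) to the relative mean longitude.

**Table 1.** Optimal full-rate schedules.

| $N$ | Burst [s] | Burn [s] | Minimum width [m] | Free flight [m] | Mean drift [m] |
|---|---|---|---|---|---|
| 2 | 3062 | 220 | **13.04** | 6.03 | 18.09 |
| 3 | 2041 | 147 | **3.85** | 2.68 | 8.04 |
| 4 | 1531 | 110 | **1.86** | 1.51 | 4.52 |
| 6 | 1021 | 73 | **0.74** | 0.67 | 2.01 |

Neither estimate is accurate when there are few switches. Adding a third burst divides the true minimum by 3.4, while both estimates predict a factor of 2.25.

Every schedule in Table 1 lowers the semi-major axis by 61.4 m per revolution with 441 s of thrust. Maneuver strategy 2 of Isobe et al. (2026a), the faster of their two, nominally lowers it by 32.9 m and uses 419 s of thrust in its first revolution. The uniform schedule is thus 1.87 times as fast and uses 44% less propellant per meter of semi-major axis. Since $s$ is bounded by Lemma 1, no schedule of finite width uses less propellant per meter in the long run.

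Their bursts are centered on apogee and also build up eccentricity, so their nominal perigee descent is $2f(\pi+2)/n^2=53.9$ m per revolution. This is still below 61.4 m. However, such bursts lower the perigee more per second of ablation, which matters when total laser time is the limiting resource (Fukii et al., 2026).

## 6. Conclusions

This paper derived the exact trade-off between switching and along-track excursion for laser deorbiting at the maximum duty cycle, under Hill–Clohessy–Wiltshire dynamics with constant retrograde ablation. For any allowance of at least two bursts per orbit, equal spacing is globally optimal, even against aperiodic and steered schedules. Equation (7) thus converts a switching budget into a necessary and attainable along-track tolerance. The optimum for fewer than two bursts per orbit, for lower duty cycles, and under eclipses or perturbations remains to be found.

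## Appendix A. Auxiliary estimates

Throughout, $0<\beta\le\pi/4$, $v=W/\beta^2$, $\omega=W/4$, and $E=2(\alpha^2-\beta^2)$. A *positive series* is a power series in $\alpha$ with nonnegative coefficients that converges for $\alpha<\pi/2$. Such a series is nondecreasing and convex for $\alpha\ge0$.

### A.1 Bounds on $W$ and $\Lambda$

Write $J_0=2\alpha\,\ell(\alpha)\tan\alpha$. The product formula for the sine gives

$$\log\ell(\alpha)=\sum_{k\ge1}\frac{\zeta(2k)}{k\pi^{2k}}\,(1-p^{2k}-q^{2k})\,\alpha^{2k}.$$

Thus $\ell-1$ and $w-2\alpha^2-\frac83\alpha^4$ are positive series, and their coefficients are largest at $p=1/2$. In that case $w(\pi/4)=16(\sqrt2-1)-3\pi^2/8<2.927$. It follows that

$$2+\tfrac83\beta^2\le v\le2+\tfrac92\beta^2,\qquad v<4.75,\qquad W<2.93. \tag{A.1}$$

Since $U_0(\beta)=J_0(\beta)$, termwise differentiation gives

$$\Lambda=\tfrac12\beta\,\ell(\beta)\,w'(\beta)\ge2(W-\beta^2).$$

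Using $v^2<24$ and the arithmetic–geometric mean inequality, one obtains

$$\Lambda\ge W+\tfrac83\beta^4\ge W+\tfrac19W^2,\qquad \tfrac12\Lambda\beta\ge(v-1)\beta^3\ge\beta^3+\tfrac83\beta^5>3.26\,\beta^4. \tag{A.2}$$

### A.2 Tangent bounds

The function $1/\alpha-\alpha/3-\cot\alpha$ is a positive series. Since $S=2\alpha\ell-U_0\cot\alpha$,

$$S=-\frac{\omega}{\alpha}+\Big(\frac12+\frac\omega3\Big)\alpha+\frac12\alpha^3+\text{positive series},$$

$$U_0S=-\frac{\omega^2}{\alpha}+\Big(\frac{\omega^2}{3}-\omega\Big)\alpha+\Big(\frac34+\omega\Big)\alpha^3+\frac34\alpha^5+\text{positive series}.$$

In particular, $S$ is increasing. Both functions vanish at $\alpha=\beta$. Subtracting the tangent at $\beta$ term by term gives

$$U_0S-\Lambda(\alpha-\beta)\ge(\alpha-\beta)^2\left\{\Big(\frac34+\omega\Big)(\alpha+2\beta)+\frac34\alpha(\alpha+\beta)^2+3\beta^3-\frac{\omega^2}{\alpha\beta^2}\right\}.$$

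For $\alpha\ge\beta/3$, Eq. (A.1) implies

$$\frac{\omega^2}{\alpha\beta^2}\le\frac3{16}v^2\beta\le\frac34\beta+\frac{27}{32}(v+2)\beta^3\le\frac34\beta+\frac73\omega\beta+3\beta^3 .$$

The expression in braces is therefore at least $\frac34(\alpha+\beta)^2\big(\alpha+\frac1{\alpha+\beta}\big)$. Since $\alpha+\frac1{\alpha+\beta}\ge2-\beta>1.2$,

$$U_0S\ge\Lambda(\alpha-\beta)+E^2/5\qquad(\alpha\ge\beta/3). \tag{A.3}$$

Similarly, $S$ exceeds its tangent at $\beta$ by at least $(\alpha-\beta)^2\{\frac12\alpha+\beta-\frac{v}{4\alpha}\}$. Equation (A.1) gives $v/4\le\frac12+\beta$, so

$$U_0(\beta)\,S(\alpha)\ge\Lambda(\alpha-\beta)\qquad(\alpha\ge1). \tag{A.4}$$

### A.3 Bounds on $K$

The function $\chi(z)=1-\sqrt z\cot\sqrt z$ is increasing and convex, with $\chi'(\pi^2/9)<2/5$ and $\chi'(\pi^2/4)=1/2$. Differentiating Eq. (5) gives

$$|K_0'(\alpha)|=\frac4{1-r^2}\,\frac{|\sin r\alpha|}{\sin\alpha}\,\frac{\chi(\alpha^2)-\chi(r^2\alpha^2)}{\alpha}\le4\alpha\,\chi'(\alpha^2).$$

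Put $\gamma=2/5$ if $\alpha\le\pi/3$ and $\gamma=1/2$ otherwise. Since $K_0(0)=0$, integration yields

$$|K_*|\le\tfrac45\beta^2\le\tfrac25W,\qquad |K_0(\alpha)-K_*|\le\gamma|E|. \tag{A.5}$$

It also yields $|K|\le\gamma I$ for a triangle with any apex position, including the limiting ramps $r\to\pm1$. On a cell with $s\ge0$, the function $s$ is concave with one corner. It is therefore a nonnegative combination of a triangle and the two ramps. Hence every such cell satisfies

$$|K-K_*|\le\gamma\,(I+2\beta^2). \tag{A.6}$$

## Appendix B. Proof of Lemma 3

By reflection, assume $s\ge0$. Put

$$T=\tan\alpha,\qquad Z=I-2\beta^2=E+\delta,\qquad G=[V]-\Lambda(\alpha-\beta).$$

For a complete cell, the claim is that $G\ge0$, with equality only if $\alpha=\beta$. For an incomplete cell, the claim is that $G>-\Lambda\beta/2$. Equation (4) gives

$$[V]=\Sigma U+\Delta(K-K_*)+\Delta^2/T. \tag{B.1}$$

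### B.1 Short cells: $\alpha\le\beta/3$

By Eqs. (2) and (8),

$$\dot V=2\dot X^2-K_*\dot X-2X^2+2sX\ge-\frac{K_*^2}{8}-\frac{W^2}{6}-\frac{Ws}{\sqrt3}.$$

With Eq. (A.5), integration gives $[V]\ge-0.374\,\alpha W^2-WI/\sqrt3$.

For a complete cell, $I=2\alpha^2\le\pi\alpha/6$. Equations (A.1) and (A.2) give

$$[V]\ge-\alpha W(0.374W+0.31)>-2\alpha\Lambda\ge\Lambda(\alpha-\beta).$$

For an incomplete cell, Lemma 2 gives $I\le5\pi\alpha/3$. By Eq. (A.2),

$$[V]\ge-\alpha W(0.374W+3.03)>-\tfrac72\alpha\Lambda\ge\Lambda(\alpha-\tfrac32\beta).$$

### B.2 Intermediate cells: $\beta/3<\alpha\le\pi/3$

Here $T\le\sqrt3$ and $J\le I/\cos\alpha\le2I$. Substituting $U=J-\Sigma T$ into Eq. (11) yields

$$J-U=\Sigma T\le\frac{T}{\sqrt3+3T}\,\big(W+3(J-I)\big)\le U_+ .$$

Together with $U\le U_+$, this gives

$$U(J-U)-U_+(J-U_+)=(U_+-U)(U+U_+-J)\ge0.$$

Therefore $\Sigma U\ge(U_0+\frac34\delta)(S+\frac{\delta}{4T})$. Minimizing Eq. (B.1) over $\Delta$ and applying Eq. (A.3) gives

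$$G\ge\frac{E^2}{5}+\frac{\delta}{16T}\big(6\alpha^2+3w(\alpha)-2W+3\delta\big)-\frac T4(K-K_*)^2. \tag{B.2}$$

**Complete cells.** Here $\delta=0$, and Eq. (A.5) gives $G\ge(\frac15-\frac{\sqrt3}{25})E^2$. This is positive unless $\alpha=\beta$.

**Incomplete cells with $\alpha\ge\beta$.** Here $w(\alpha)-W\ge E\ge0$ and $6\alpha^2\ge3E$. The bracket in Eq. (B.2) is therefore at least $6E+3\delta$, and the first two terms total at least $\sqrt3Z^2/16$. By Eq. (A.6), minimization over $Z$, and Eq. (A.2),

$$G\ge\frac{\sqrt3}{16}Z^2-\frac{\sqrt3}{25}(Z+4\beta^2)^2\ge-\frac{16\sqrt3}{9}\beta^4>-3.08\,\beta^4>-\frac12\Lambda\beta .$$

**Incomplete cells with $\alpha<\beta$.** Convexity of the tangent function gives $T\le\alpha/\beta<1$. By Eq. (A.6),

$$\frac T4(K-K_*)^2\le\frac T{25}(2\alpha^2+2\beta^2+\delta)^2\le0.64\,\beta^4+\frac{\delta}{16T}(8\alpha^2+\delta).$$

Since $w(\alpha)\ge2\alpha^2$ and $T\ge\beta/3$,

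$$G\ge\frac{\delta(\delta-W)}{8T}-0.64\,\beta^4\ge-\Big(\frac3{32}v^2+0.51\Big)\beta^3 .$$

The inequality $\frac3{32}v^2+0.51<v-1$ holds at $v=2$ and $v=4.75$, and hence between them by convexity. Equation (A.2) now gives $G>-\Lambda\beta/2$.

### B.3 Long cells: $\pi/3<\alpha<5\pi/12$

Since $S$ is increasing, Eqs. (10)–(12) imply

$$\Sigma\ge S>0.72,\qquad |\Delta|<W/\sqrt3-0.72<0.98. \tag{B.3}$$

Also $\Sigma=(J-U)/T\ge2\alpha-U/T$. Equation (11) then gives

$$(3+\sqrt3/T)\,U\ge2\sqrt3\,\alpha+3I-W>3I+0.69.$$

The coefficient of $U$ is less than 4. Thus $U>\frac34I+0.17>1.8$, whereas $U_0(\beta)<1.66$.

Furthermore, $U/T>\frac32\alpha^2\cot\alpha>0.68$. The last inequality holds at both ends of the range, and $\alpha^2\cot\alpha$ is concave.

Using Eqs. (10) and (A.4), together with $U_+-U_0(\beta)=\frac34Z$, one obtains

$$\Sigma U\ge U_0(\beta)S+\big(U-U_0(\beta)\big)S+(U_+-U)\frac UT\ge\Lambda(\alpha-\beta)+0.51Z .$$

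Equation (B.1) therefore gives $G\ge0.51Z-|\Delta|\,|K-K_*|$, where $Z>0$.

For a complete cell, Eqs. (A.5) and (B.3) give $G\ge0.02Z>0$.

For an incomplete cell, Eq. (A.6) gives $G\ge0.02Z-2\beta^2|\Delta|$. Since $\beta\le\pi/4$, Eq. (B.3) implies

$$|\Delta|<v\beta^2/\sqrt3-0.72<\tfrac12(v-1)\beta .$$

Hence $G>-(v-1)\beta^3\ge-\Lambda\beta/2$ by Eq. (A.2). ∎
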